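# Adaptation to an arbitrary bounded noise density in nonparametric autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a stable Lipschitz signal that enters a first-order autoregression as its coefficient. The noise is i.i.d. and standardized, with a bounded density and an exponential moment. No smoothness, symmetry or shape is assumed. For each such density we determine the minimax quadratic risk, up to a logarithmic factor in the risk and a factor $n^{o(1)}$ in the sample size. It is governed by the Fisher information of the density smoothed with a Gaussian kernel. We construct one model selection procedure that attains this risk, in the same sense, without knowing the density. We also prove that no procedure has this property over a Hölder class of order greater than one.

## 1. Introduction

Let the observations obey

$$y_k=S(t_k)y_{k-1}+\varepsilon_k,\qquad t_k=k/n,\quad 1\le k\le n, \tag{1}$$

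where $y_0$ is fixed and the $\varepsilon_k$ are i.i.d. with density $p$. Fix $L>0$, $0<\epsilon<1$ and $M\ge2$. The unknown signal belongs to

$$\Theta=\{S:\ |S(t)|\le1-\epsilon,\ |S(t)-S(t')|\le L|t-t'|\ \text{ on }[0,1]\}.$$

The unknown density belongs to the class $\mathcal P$ of densities with mean zero and variance one such that

$$p\le M,\qquad \int e^{|x|/M}p(x)\,dx\le M .$$

Arkoun, Brua and Pergamenshchikov [2] reduce (1) to a regression by sequential estimation. They prove oracle inequalities for the robust risk, which is the supremum of the risk over a family of densities. Pchelintsev and Povzun [1] add a shrinkage step in order to improve on this least squares procedure. Their family contains the Gaussian law, so the robust risk over $\Theta$ cannot go below the classical order $n^{-2/3}$. Their experiment, however, mixes Gaussian and exponential noise, and such a mixture has a discontinuous density. This leads to our question: **how much can be gained under the noise law actually present, and can the gain be obtained without knowing that law?**

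When the Fisher information is finite, adaptation to the noise affects only constants. See [3, 4] for parametric models and [5] for nonparametric regression. For irregular noise in model (1), the closest work is that of Gruber and Jirak [6]. They treat positive innovations with a power law at the endpoint, use a bandwidth that depends on the power, prove a lower bound for Gamma noise, and leave adaptation open. For a location parameter, Compton and Valiant [7] show that the two-point testing rate can be nearly attained adaptively for mixtures of symmetric log-concave laws with a common centre. They also show that this is impossible for general symmetric unimodal laws. We know of no earlier rate, even with $p$ known, that covers an arbitrary bounded density in (1).

We measure accuracy by

$$R_p(\hat S,S)=E_{p,S}\int_0^1(\hat S-S)^2dt,\qquad \mathcal M_n(p)=\inf_{\hat S}\sup_{S\in\Theta}R_p(\hat S,S). \tag{2}$$

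The infimum includes estimators that use $p$. Let $\varphi_s$ be the $N(0,s^2)$ density, $p_s=p*\varphi_s$, and $I(f)=\int f'^2/f$. The smoothed Fisher information $I_p(s)=I(p_s)$, used for location estimation in [8], is nonincreasing in $s$ and lies between $(1+s^2)^{-1}$ and $s^{-2}$. Define

$$r_p(N)=\inf\{s>0:\ Ns^3I_p(s)\ge1\}. \tag{3}$$

This function is nonincreasing, and $1/N\le r_p(N)\le(2/N)^{1/3}$ for $N\ge2$. We show that $r_p^2$ is the order of the minimax risk for every $p\in\mathcal P$, known or unknown, with the losses stated in Theorems 2.1 and 3.1.

**Notation.** Put $\lambda=\ln n$, $f^{[w]}=f(\cdot-w)$ and $H(f,g)=\|\sqrt f-\sqrt g\|_2$. The Fourier transform is $\mathsf Ff(\zeta)=\int e^{-i\zeta x}f(x)dx$, and $Z$ denotes a standard normal variable. The constants $c,C,n_0$ may depend on $L,\epsilon,M,y_0$ and on the exponents $a,\beta$ below. Outside Section 4 they never depend on $p$ or $S$.

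## 2. Model selection procedure

We use the selection rule of $\rho$-estimation [9, 10]; see [11] for a Markov chain version. Suppose that each element $\alpha$ of a finite list proposes conditional densities $f_{\alpha,k}$ for observations $X_k$, $k\in W$. With $0/0=0$, put

$$T(\alpha,\alpha')=\sum_{k\in W}\frac{\sqrt{f_{\alpha',k}}-\sqrt{f_{\alpha,k}}}{\sqrt{f_{\alpha',k}}+\sqrt{f_{\alpha,k}}}(X_k). \tag{4}$$

To *select* means to take the first $\alpha$ in the list that minimizes $\max_{\alpha'}T(\alpha,\alpha')$. We also need the modulus

$$\Omega(f,s)=\frac1{2\pi}\int|\mathsf F\sqrt f(\zeta)|^2\min(1,s^2\zeta^2)\,d\zeta .$$

Put $N=n/\lambda^5$, $\Gamma=n^{-2}\mathbb Z\cap[-1,1]$ and $\Gamma'=n^{-2}\mathbb Z\cap[-n,n]$. A *scale* is a number $\delta=2^{-j}\in[1/(4N),1]$. For each scale make the following preparations.

- Put $X_k=y_k+\delta Z_k$, where the $Z_k$ are independent standard normal variables generated by the statistician.
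- Divide each half of $\{1,\dots,n\}$ into windows of consecutive indices, with lengths between $\lfloor n\delta/\lambda^2\rfloor$ and twice that number.
- Divide the line into bins of length $\delta/\lambda$. Let $\mathcal Q_\delta$ consist of the densities $g^2/\|g\|_2^2$, where $g\ne0$ is constant on bins, takes values in $\Gamma'$, and vanishes on bins not meeting $[-\lambda^2,\lambda^2]$.

**Step 1.** On one half of the sample, for every scale, select among the densities $q(x-f_ky_{k-1})$. Here $q\in\mathcal Q_\delta$, and $f_k\in\Gamma$ is constant on each window. Keep only the selected density $\hat q_\delta$.

**Step 2.** Let $\hat\delta$ be the smallest scale with $\Omega(\hat q_\delta,\delta)\ge10^{-3}/(N\delta)$, or $1$ if there is none. Put $\hat q=\hat q_{\hat\delta}$.

**Step 3.** At scale $\hat\delta$, in each window $W$ of the other half, select among $\hat q(x-b-sy_{k-1})$ with $(b,s)\in\Gamma'\times\Gamma$. Let $\tilde S$ equal the selected slope on $(t_{k-1},t_k]$ for $k\in W$.

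Exchange the halves to define $\tilde S$ on the rest of the interval, extend it to $0$ by continuity, and put $S^*=E[\tilde S\mid y_1,\dots,y_n]$. This estimator does not depend on $p$, $L$, $\epsilon$ or $M$.

**Theorem 2.1.** *For $n\ge n_0$, all $p\in\mathcal P$ and all $S\in\Theta$,*

$$R_p(S^*,S)\le E_{p,S}\sup_t|S^*(t)-S(t)|^2\le2\,r_p^2(n/\ln^5n).$$

The procedure works because, at resolution $\delta$, a Lipschitz signal and a histogram of the noise both have about $1/\delta$ parameters. The noise can therefore be learned at any resolution at which it is useful.

## 3. Lower bounds and oracle inequality

The main result is that knowledge of $p$ gives essentially nothing more.

**Theorem 3.1.** *Let $0<a\le1/2$. For $n\ge n_0$ and every $p\in\mathcal P$,*

$$\mathcal M_n(p)\ge c\,\frac{r_p^2(n^{1+a})}{\ln^2n}.$$

Apply this with sample size $\lfloor n^{1-a}\rfloor$ and use the monotonicity of $r_p$. Together with Theorem 2.1 this gives an oracle inequality in which the oracle knows the noise law.

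**Corollary 3.2.** *Let $0<a\le1/2$. For $n\ge n_0$ and every $p\in\mathcal P$,*

$$\sup_{S\in\Theta}R_p(S^*,S)\le C\ln^2n\;\mathcal M_{\lfloor n^{1-a}\rfloor}(p).$$

In particular, if $r_p(N)=N^{-\gamma+o(1)}$ for a fixed $p\in\mathcal P$, then the minimax risk is $n^{-2\gamma+o(1)}$ whether or not $p$ is known.

The usual lower bounds by independent bumps do not give Theorem 3.1, because very fine features of $p$ can make each bump detectable. We hide these features by letting the signal fluctuate at all finer scales. Such unpredictable paths come from [12, 13] and were used for Gaussian detection problems in [14]. Our second moment expansion resembles that for marginally relevant polymers [15].

The autoregressive structure enters twice. Averaging over the regressor gains half a derivative, as in velocity averaging [16]. But each regressor is also the preceding response, so consecutive terms cannot be averaged separately. Lemma B.2 resolves this difficulty.

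The Lipschitz class cannot be replaced by a smoother one. For $\beta>1$ put $D=\lceil\beta\rceil-1$. Let $\Theta_\beta$ consist of the $S\in\Theta$ whose $D$-th derivative is Hölder of order $\beta-D$ with constant $L$. Define $\mathcal M^\beta_n(p)$ by (2) with $\Theta_\beta$ in place of $\Theta$.

**Theorem 3.3.** *For every $\beta>1$ there is $a>0$ such that, for $n\ge n_0$, some finite set $\mathcal P_n\subset\mathcal P$ satisfies*

$$\max_{p\in\mathcal P_n}\mathcal M^\beta_{\lfloor n^{1-a}\rfloor}(p)\le n^{-\frac{2\beta}{2\beta+1}-a},\qquad \inf_{\hat S}\max_{p\in\mathcal P_n}\sup_{S\in\Theta_\beta}R_p(\hat S,S)\ge c\,n^{-\frac{2\beta}{2\beta+1}} .$$

*In the second bound $\hat S$ uses all $n$ observations but does not depend on $p$.*

The three theorems are proved in Appendices A, B and C.

## 4. Examples

**Power moduli.** Suppose that $p\in\mathcal P$ and $H^2(p,p^{[w]})\asymp|w|^\alpha$ for $|w|\le1$, where $0<\alpha\le2$. Lemma A.2(i) gives $I_p(s)\le Cs^{\alpha-2}$. For small $s$ the reverse bound follows from

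$$H(p,p^{[w]})\le2H(p,p_s)+|w|\sqrt{I_p(s)}/2,\qquad H^2(p,p_s)\le Cs^\alpha,$$

on taking $w$ to be a large multiple of $s$. Hence the minimax risk is $n^{-2/(1+\alpha)+o(1)}$.

**The noise of [1].** We read this noise as a standardized nontrivial mixture of a Gaussian and an exponential law. Its density has bounded variation and a jump, so $\alpha=1$. The risk of $S^*$ over $\Theta$ is at most $Cn^{-1}\ln^5n$, against the robust order $n^{-2/3}$. The procedure is not told that there is a jump.

**A narrow spike.** Let $\psi\ne0$ be smooth, supported in $(0,1/2)$ and orthogonal to $1,x,x^2$, with $|\psi|\le1/10$. For small $\eta$ put $p=\varphi_1+\psi(\cdot/\eta)$. Since $p\ge\varphi_1/2$, Minkowski's inequality gives $I_p(s)\le C(1+\eta^2/s^3)$ for $s\le1/2$. Also $I_p(c\eta)\ge c/\eta$.

Thus $r_p(N)\asymp N^{-1/3}$ if $N\eta^2\le c$, whereas $r_p(N)\le\eta$ if $N\eta^2\ge C$. A constant factor in $N$ can change $r_p(N)$ by a power of $N$. This is why our comparisons involve the sample size.

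For $\eta=n^{-3/5}$, the customary balance $nwH^2(p,p^{[w]})\asymp1$ predicts the squared error $w^2\asymp n^{-4/5}$. Our theorems show that the minimax risk is in fact $n^{-2/3+o(1)}$.

## 5. Conclusion

For stable Lipschitz signals and bounded noise densities with an exponential moment, formula (3) describes the attainable accuracy up to the stated losses. One procedure attains it for all these densities, and the gain over the robust rate can be a power of $n$. For every Hölder order above one, such adaptation is impossible. We have not treated unbounded densities or Hölder orders below one. The procedure uses exhaustive search, and we make no claim about its computational efficiency.

## Appendix A. Proof of Theorem 2.1

Let $\mathcal G_k=\sigma(\varepsilon_j,Z_j:\ j\le k)$. Given $\mathcal G_{k-1}$, the density of $X_k$ is $p_\delta^{[S(t_k)y_{k-1}]}$. We repeatedly use

$$H(f,f^{[w]})\le|w|\sqrt{I(f)}/2 . \tag{5}$$

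The first lemma is a martingale form of the basic bound in [9, 10].

**Lemma A.1.** *Let $X_k$ be adapted, with conditional density $\pi_k$. Let the $f_{\alpha,k}$, indexed by a nonrandom finite list $\mathcal A$, be $\mathcal G_{k-1}$-measurable. Put $D_\alpha=\sum_{k\in W}H^2(\pi_k,f_{\alpha,k})$. With probability at least $1-e^{-x}$, the selected element satisfies*

$$D_{\hat\alpha}\le42\min_\alpha D_\alpha+1024(2\ln|\mathcal A|+x).$$

*Proof.* Fix $k,\alpha,\alpha'$. Write $g_1=\sqrt{f_{\alpha,k}}$, $g_2=\sqrt{f_{\alpha',k}}$ and $\psi=(g_2-g_1)/(g_1+g_2)$. Put $h_j=\|\sqrt{\pi_k}-g_j\|_2$ and $e=\sqrt{\pi_k}-(g_1+g_2)/2$. Then $\|e\|_2\le(h_1+h_2)/2$, and

$$\int\psi\pi_k=\int(g_2-g_1)e+\int\psi e^2\le\frac{h_1^2-h_2^2}2+\frac{(h_1+h_2)^2}4\le\frac54h_1^2-\frac18h_2^2,$$

$$\int\psi^2\pi_k\le\Big(\tfrac12\|g_2-g_1\|_2+\|e\|_2\Big)^2\le2h_1^2+2h_2^2 .$$

Since $e^v\le1+v+v^2$ for $|v|\le1$, it follows that

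$$\int e^{\psi/32}\pi_k\le\exp\Big\{\frac1{32}\Big(\frac{21}{16}h_1^2-\frac1{16}h_2^2\Big)\Big\}.$$

Put $z=32(2\ln|\mathcal A|+x)$. The exponential supermartingale inequality and a union bound show that, with probability at least $1-e^{-x}$, all pairs satisfy $T(\alpha,\alpha')\le\frac{21}{16}D_\alpha-\frac1{16}D_{\alpha'}+z$. As $T$ is antisymmetric, for every $\alpha$ we get

$$\tfrac1{16}D_{\hat\alpha}-\tfrac{21}{16}D_\alpha-z\le T(\hat\alpha,\alpha)\le\max_{\alpha'}T(\alpha,\alpha')\le\tfrac{21}{16}D_\alpha+z.\qquad\square$$

**Lemma A.2.** *Let $f$ be a nonrandom density.*

(i) $s^2I(f*\varphi_s)\le E[Z^2H^2(f,f^{[2sZ]})]\le12\,\Omega(f,s)$.

(ii) *There is $\kappa=\kappa(M)>0$ such that, for nonrandom $b$, $u_k$ and $W\subset\{2,\dots,n\}$, with probability at least $1-e^{-x}$,*

$$\sum_{k\in W}H^2(f,f^{[b+u_ky_{k-1}]})\ge\kappa\sum_{k\in W}\Omega(f,|u_k|)-2x .$$

*Proof.* (i) We have $(f*\varphi_s)'(x)=(2s)^{-1}E[Z(f(x+sZ)-f(x-sZ))]$. Factor the difference into the difference and the sum of square roots. The Cauchy–Schwarz inequality gives

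$$s^2\frac{(f*\varphi_s)'(x)^2}{f*\varphi_s(x)}\le E\Big[Z^2\big(\sqrt{f(x+sZ)}-\sqrt{f(x-sZ)}\big)^2\Big].$$

Integrate in $x$. Then use Plancherel's identity and $E[4Z^2\sin^2(s\zeta Z)]\le12\min(1,s^2\zeta^2)$.

(ii) For $\zeta\ne0$, $b'\in\mathbb R$ and $\tau\le1$, the set of $v\in[-2,2]$ with $\operatorname{dist}(\zeta v-b',2\pi\mathbb Z)\le\tau\min(1,|\zeta|)$ has measure at most $C\tau$. Since $p\le M$ and $P(|\varepsilon_1|\le2)\ge3/4$, a small choice of $\tau$ gives

$$E[1-\cos(\zeta\varepsilon_1-b')]\ge\kappa\min(1,\zeta^2).$$

Let $V_k\in[0,2]$ be the $k$-th summand on the left in (ii). Plancherel's identity gives $E[V_k\mid\mathcal G_{k-2}]\ge2\kappa\Omega(f,|u_k|)$. Since $e^{-V_k/2}\le1-V_k/4$, we obtain $E[e^{-V_k/2}\mid\mathcal G_{k-2}]\le e^{-\kappa\Omega(f,|u_k|)/2}$. Multiply these bounds and apply Markov's inequality. $\square$

*Proof of Theorem 2.1.* Let $r=r_p(N)$, and let $\delta_*$ be the scale in $(r/4,r/2]$. By (3),

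$$I_p(\delta)\le1/(N\delta^3)\qquad(\delta\le\delta_*). \tag{6}$$

With probability at least $1-n^{-4}$ we have $\max_k|y_k|\le C\lambda$. We apply the lemmas with $x=20\lambda$, at most $n^{10}$ times. The intersection of all these events has probability at least $1-n^{-3}$, and we work on it.

*Step 1.* Let $\delta\le\delta_*$. Average $\sqrt{p_\delta}$ over bins, discard the tails, round to $\Gamma'$ and normalize. Poincaré's inequality and (6) show that the resulting $q\in\mathcal Q_\delta$ satisfies $H^2(p_\delta,q)\le C/(\lambda^2N\delta)$.

On each window, $S$ is within $C\delta/\lambda^2$ of a point of $\Gamma$. By (5) and (6), this replacement costs at most $C/(\lambda^2N\delta)$ per observation in squared Hellinger distance. The logarithm of the number of candidates is at most $C\lambda^4/\delta=Cn/(\lambda N\delta)$. Hence $D_{\hat\alpha}\le Cn/(\lambda N\delta)$.

Take the smallest summand of $D_{\hat\alpha}$, and round its shift using (5). This gives $b_0=b_0(\delta)\in\Gamma'$ with

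$$H^2(p_\delta,\hat q_\delta^{[b_0]})\le C/(\lambda N\delta). \tag{7}$$

*Step 2.* As a function of $\sqrt f$, the quantity $\sqrt{\Omega(f,\delta)}$ is a translation invariant seminorm bounded by the $L_2$ norm. So (7) gives

$$\big|\sqrt{\Omega(\hat q_\delta,\delta)}-\sqrt{\Omega(p_\delta,\delta)}\big|\le C(\lambda N\delta)^{-1/2}\qquad(\delta\le\delta_*).$$

By Lemma A.2(i), the monotonicity of $I_p$ and (3),

$$12\,\Omega(p_{\delta_*},\delta_*)\ge\delta_*^2I_p(\sqrt2\delta_*)\ge\frac{\delta_*^2}{Nr^3}\ge\frac1{64N\delta_*}.$$

Since $768<1000$, for large $n$ we obtain

$$\hat\delta\le\delta_*,\qquad\Omega(p_{\hat\delta},\hat\delta)\ge10^{-4}/(N\hat\delta). \tag{8}$$

*Step 3.* We first justify using Lemma A.1 with the random pair $(\hat\delta,\hat q)$. If the pair comes from the first half, condition on that half.

If it comes from the second half, condition on the $(\varepsilon_k,Z_k)$ of that half. The pair is then a function of $y_{\lfloor n/2\rfloor}$. It depends on this variable only through the bins that contain the numbers $X_k-sy_{k-1}$, $s\in\Gamma$. Each of these numbers is affine in $y_{\lfloor n/2\rfloor}$, so it is constant or crosses each bin boundary once. The pair therefore belongs to a list of at most $n^6$ elements that is independent of the first half. Apply Lemma A.1 to every element of this list.

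Now write $\delta=\hat\delta$ and fix a window $W$, so that $|W|/(N\delta)\asymp\lambda^3$. Choose $s_0\in\Gamma$ within $C\delta/\lambda^2$ of $S$ on this window. By (5)–(7), $D_{(b_0,s_0)}\le C\lambda^2$. The selected pair $(\hat b,\hat s)$ satisfies the same bound with a larger constant. The triangle inequality and (7) then give

$$\sum_{k\in W}H^2\big(p_\delta,\ p_\delta^{[\hat b-b_0+(\hat s-s_0)y_{k-1}]}\big)\le C\lambda^2 .$$

Apply Lemma A.2(ii) to all scales, windows and differences of grid points, omitting the index $k=1$. If $|\hat s-s_0|\ge\delta$, then by (8) the same sum is at least $c\lambda^3-40\lambda$. This is impossible for large $n$.

Hence $\sup_t|\tilde S-S|\le2\delta_*\le r$ with probability at least $1-n^{-3}$. The error never exceeds $2$, and $4n^{-3}\le r^2$. Jensen's inequality transfers the bound to $S^*$. $\square$

## Appendix B. Proof of Theorem 3.1

In this appendix $N=n^{1+a}$ and $\Delta=r_p(N)$. We write $X\lesssim Y$ for $X\le C\lambda^CY$. Two signals that vanish at all design points show that $\mathcal M_n(p)\ge c/n^2$. We may therefore assume $\Delta\ge C_1/n$, where $C_1$ is a large constant.

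Put $B=6M\lambda+1$ and $\delta=\Delta/B$. Replace $p$ by its conditional density on $[-B+1,B-1]$. This changes $p$ by $O(n^{-6})$ in $L_1$. It changes the risk of any estimator bounded by one by $O(n^{-5})$, which is negligible. The new density, still called $p$, is bounded by $2M$. By (3) and (5) for the original density, it satisfies

$$H(p_s,p_s^{[w]})\le C(1+|w|/s)(Ns)^{-1/2},\qquad0<s\le\Delta . \tag{9}$$

We no longer use the mean or variance of $p$.

### B.1. A reference density

Let $q$ be the convolution of $p_\Delta$ with $(2\Delta)^{-1}e^{-|x|/\Delta}$, and put $\|f\|_q^2=\int f^2/q$. Directly from the definition,

$$q(x+w)\le e^{|w|/\Delta}q(x),\qquad p_\Delta\le Cq,\qquad\int_{|x'-x|\le3\Delta}(p+q)(x')\,dx'\le C\Delta q(x). \tag{10}$$

Consequently $\int_Jp^{[w]}/q\le C|J|$ for $|w|\le\Delta$ and every interval $J$ of length at least $\Delta$. In particular $\|p\|_q\lesssim1$.

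Put $s_i=2^{-i}\Delta$ for $i\ge0$, and $b(s)=\min(1,(Ns)^{-1/2})$.

**Lemma B.1.**

(i) *There is $\theta:\mathbb R\to[0,\Delta]$ such that $\int(p+q)\theta\lesssim1/N$ and $p_s\le Cq(1+\theta/s)$ for $0<s\le\Delta$.*

(ii) $\|p_s^{[w]}-q\|_q\lesssim e^{|w|/\Delta}b(s)$ *for $0<s\le\Delta$ and all $w$.*

(iii) *We have $p-p_\Delta=G'$, where $G=\sum_{i\ge0}G_i$, $\|G_i'\|_q\lesssim b(s_i)$ and $\|G_i\|_q\lesssim s_ib(s_i)$.*

*Proof.* By (9) and the convexity of $H^2$, we have $H(p_s,p_t)\le C(Ns)^{-1/2}$ for $s\le t\le2s$, $s\le\Delta$. Likewise $H(p_\Delta,q)\le C(N\Delta)^{-1/2}$. Summing a geometric series gives

$$H^2(p_s,q)\le C/(Ns),\qquad 0<s\le\Delta. \tag{11}$$

(i) Take a large constant $C_0$ with $p_\Delta\le C_0q$. Put $E_t=\{p_t>C_0q\}$. Let $\theta(x)$ be the largest $s_i$ with $x\in E_{s_i}$, or zero if there is none. We have $sp_s\le tp_t$ for $s\le t$. Take for $t$ the smallest $s_i$ that is at least $s$ and exceeds $\theta(x)$. This gives

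$$p_s\le2C_0q\max(1,\theta/s). \tag{12}$$

Let $t=s_i$ with $i\ge1$. For $|w|\le t$ we have $\varphi_{2t}(x+w)\ge c\varphi_t(x)$. If $C_0$ is large, it follows that $p_{2t}\ge4q$ on $\tilde E=E_t+[-t,t]$. By (11), $\int_{\tilde E}p_{2t}\le C/(Nt)$.

For $0\le s\le t$, with $p_0=p$, we also have $\int_{\tilde E}p_{2t}\ge P(|Z|\le1/2)\int_{E_t}p_s$. Therefore

$$t\int_{E_t}(p_s+q)\le C\min(t,1/N).$$

Sum over $t$. This proves $\int(p+q)\theta\lesssim1/N$, and also $\int_{\{\theta\ge s\}}p_s\theta\lesssim1/N$.

(ii) Where $p_s\le2C_0q$, we have $(p_s-q)^2/q\le C(\sqrt{p_s}-\sqrt q)^2$. Elsewhere (12) gives $\theta>s$ and $(p_s-q)^2/q\le2C_0p_s\theta/s$. Hence $\|p_s-q\|_q^2\lesssim1/(Ns)$.

A shift by $w$ multiplies $\|\cdot\|_q$ by at most $e^{|w|/(2\Delta)}$. Thus $\|p_s\|_q\le C\|p\|_q\lesssim1$, which settles the case $w=0$. The general case follows from (9) and

$$\|q^{[w]}-q\|_q\le(1+e^{|w|/(2\Delta)})H(p_\Delta,p_\Delta^{[w]}).$$

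(iii) Put $G_i=-\int_{s_{i+1}}^{s_i}tp_t'\,dt$. The heat equation gives $G_i'=p_{s_{i+1}}-p_{s_i}$. Both bounds follow from (ii), because

$$p_t'=\int\varphi'_{t/\sqrt2}(w)\big(p_{t/\sqrt2}^{[w]}-q\big)\,dw.\qquad\square$$

### B.2. Consecutive observations

For $|u|\le\delta$ define

$$\ell_u(y,y')=\mathbf 1_{\{|y|\le B\}}\frac{p(y'-uy)-q(y')}{q(y')},\qquad d\mu_\nu=\mathbf 1_{\{|y_0|\le B\}}\,dy_0\prod_{i=1}^\nu q(y_i)\,dy_i .$$

**Lemma B.2.** *Fix $\nu\ge1$ and real numbers $w_1,\dots,w_\nu$, and write $u_i=u+w_i$. Let $f\in L_2(\mathbb R)$ vanish unless all $|u_i|\le\delta$. Then*

$$\Big\|\int f(u)\prod_{i=1}^\nu\ell_{u_i}(y_{i-1},y_i)\,du\Big\|^2_{L_2(\mu_\nu)}\lesssim\frac{\|f\|_2^2}N .$$

*The constants may depend on $\nu$, but not on the $w_i$.*

*Proof. Removing the weights.* Put $g=p-p_\Delta$. For $|y|\le B$,

$$q(y')\ell_u(y,y')=g(y'-uy)+[p_\Delta(y'-uy)-q(y')].$$

As functions of $y'$, these two terms have $\|\cdot\|_q$-norms $\lesssim1$ and $\lesssim(N\Delta)^{-1/2}$, respectively. Expand the product. For fixed $u$, a term containing a bracket has squared norm $\lesssim1/(N\Delta)$, as one sees by integrating $y_\nu,\dots,y_0$ in turn. Since $\|f\|_1^2\le2\delta\|f\|_2^2$, these terms satisfy the required bound. It remains to treat the term containing only $g$.

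Let $J_j=[j\Delta,(j+1)\Delta)$, $\tilde J_j=[(j-1)\Delta,(j+2)\Delta]$ and $q_j=\inf_{J_j}q$. Let $\chi_j$ equal one on $\tilde J_j$ and decrease linearly to zero over a distance $\Delta$. Define functions with values in $l_2$ by

$$\mathbf g=\big(g\mathbf 1_{\tilde J_j}/\sqrt{q_j}\big)_{j:\,J_j\cap[-B,B]\ne\emptyset},\qquad\mathbf e=\big((\chi_jG)'/\sqrt{q_j}\big)_{j\in\mathbb Z}.$$

Their $L_2$ norms are $\lesssim1$, by (10) and Lemma B.1. Put $x_l=y_l-u_ly_{l-1}$ and

$$Q_i(y_{i-1};f)=\int\Big\|\int f(u)\,\mathbf g(x_i)\otimes\dots\otimes\mathbf g(x_{\nu-1})\otimes\mathbf e(x_\nu)\,du\Big\|^2dy_i\cdots dy_\nu .$$

If $y_l\in J_j$ and $|y_{l-1}|\le B$, then $x_l\in\tilde J_j$ and $1/q(y_l)\le1/q_j$. At each point $(y_0,\dots,y_\nu)$, the integrand of the remaining squared norm is therefore bounded by the square of one coordinate of this tensor. So it suffices to prove $\Lambda_1\lesssim1/N$, where

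$$\Lambda_i=\sup_f\int_{|y|\le2B}Q_i(y;f)\,dy .$$

The supremum is over complex $f$ of norm one with the prescribed support.

*The last factor.* Plancherel's identity in $y_\nu$, followed by the substitution $\omega=\zeta y$, gives $\Lambda_\nu\le\int\|\mathsf F\mathbf e(\zeta)\|^2|\zeta|^{-1}d\zeta$.

Split $\mathbf e=\sum_i\mathbf e_i$ according to $G=\sum_iG_i$. The function $\mathbf e_i$ has norm $\lesssim b(s_i)$, and it has an antiderivative of norm $\lesssim s_ib(s_i)$. By the Cauchy–Schwarz inequality,

$$\int\|\mathsf F\mathbf e_i\|^2|\zeta|^{-1}d\zeta\lesssim s_ib(s_i)^2=\min(s_i,1/N).$$

Summing the square roots gives $\Lambda_\nu\lesssim1/N$.

*A dual representation.* Expand the square in $Q_i$, with integration variables $u,u'$, and put $v=u'-u$. The two residuals at time $l$ satisfy

$$x_l'=x_l-vy_{l-1},\qquad vy_l=u_l'x_l-u_lx_l' .$$

Consequently $Q_i(y;f)=\iint f(u')\overline{f(u)}K_i(vy)\,du\,du'$. The real kernels $K_i$, which also depend on $u,u'$, are given by

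$$K_\nu(z)=\int\langle\mathbf e(x),\mathbf e(x-z)\rangle dx,$$

$$K_i(z)=\int\langle\mathbf g(x),\mathbf g(x-z)\rangle K_{i+1}\big(u_i'x-u_i(x-z)\big)dx .$$

Define functions with values in Hilbert spaces by backward recursion:

$$\Psi_\nu(u,x)=\mathbf e(x),\qquad\Phi_i(u,x)=\Psi_{i+1}(u,\,\cdot+u_ix),\qquad\Psi_i(u,x)=\mathbf g(x)\otimes\Phi_i(u,x).$$

Here $\Phi_i(u,x)$ is regarded as an $L_2$ function of the variable shown by the dot. Its norm is $\lesssim1$, uniformly in $u$ and $x$. Backward induction gives

$$K_i(z)=\int\langle\Psi_i(u',x),\Psi_i(u,x-z)\rangle dx,\qquad\langle\Phi_i(u',x),\Phi_i(u,x')\rangle=K_{i+1}(u_i'x-u_ix').$$

Indeed, the first identity at level $i+1$ implies the second at level $i$, by a translation of the integration variable. The second then implies the first at level $i$. We conclude that

$$Q_i(y;f)=\int\Big\|\int f(u)\Psi_i(u,t+uy)\,du\Big\|^2dt,\qquad Q_{i+1}(x;f)=\Big\|\int f(u)\Phi_i(u,x)\,du\Big\|^2. \tag{13}$$

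*Removing one factor.* Let $i<\nu$ and $\|f\|_2=1$. Put $f_\omega(u)=e^{\sqrt{-1}\,\omega u}f(u)$ and

$$F_\omega(x)=\mathbf g(x)\otimes\int f_\omega(u)\Phi_i(u,x)\,du .$$

Apply Plancherel's identity in $t$ to the first formula in (13), and substitute $\omega=\zeta y$:

$$\int_{|y|\le2B}Q_i(y;f)\,dy=\frac1{2\pi}\iint_{|\omega|\le2B|\zeta|}\|\mathsf FF_\omega(\zeta)\|^2\,\frac{d\omega\,d\zeta}{|\zeta|}.$$

On this region, $|\zeta|^{-1}\le2\int_0^{2B/|\omega|}e^{-s^2\zeta^2/2}ds$. Put

$$W_s(x)=\int\varphi_s(x-x')\,|\langle\mathbf g(x),\mathbf g(x')\rangle|\,dx' .$$

The Cauchy–Schwarz inequality, symmetry in $x,x'$ and the second formula in (13) give

$$\frac1{2\pi}\int e^{-s^2\zeta^2/2}\|\mathsf FF_\omega\|^2d\zeta=\iint\varphi_s(x-x')\langle F_\omega(x),F_\omega(x')\rangle\,dx\,dx'\le\int W_s(x)Q_{i+1}(x;f_\omega)\,dx .$$

Thus

$$\int_{|y|\le2B}Q_i(y;f)\,dy\le2\int_0^\infty ds\int_{|\omega|\le2B/s}d\omega\int W_s(x)Q_{i+1}(x;f_\omega)\,dx. \tag{14}$$

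The inner product in $W_s$ vanishes unless $|x|\le2B$ and $|x-x'|\le3\Delta$. It is bounded by $C(p+q)(x)(p+q)(x')/q(x)$. By (10), Lemma B.1(i) and $p+q\le4M$, we obtain $W_s\le C\mathbf 1_{\{|x|\le2B\}}(W'_s+W''_s)$, where

$$W'_s=\min(1,\Delta/s)\mathbf 1_{\{s\ge1/N\}},\qquad W''_s=\frac{p+q}q\mathbf 1_{\{s<1/N\}}+\frac{(p+q)\theta}s\mathbf 1_{\{1/N\le s\le\Delta\}} .$$

The function $W'_s$ does not depend on $x$. Its contribution to (14) is at most

$$C\Lambda_{i+1}\int_0^\infty\frac BsW'_s\,ds\lesssim\Lambda_{i+1}.$$

For $W''_s$, extend the integral in $\omega$ to the whole line. By (13) and Plancherel's identity, $\int Q_{i+1}(x;f_\omega)\,d\omega\lesssim1$ for every $x$. Moreover $\int_0^\infty\int_{|x|\le2B}W''_s\,dx\,ds\lesssim1/N$.

Hence $\Lambda_i\lesssim\Lambda_{i+1}+1/N$, and the lemma follows by induction. $\square$

The logarithmic losses in Lemma B.2 accumulate with $\nu$. We control long products by a small independent perturbation of the signal. Let $\sigma=c_1/(n\lambda)$, where $c_1>0$ is a small constant depending on $L$. Put $\bar\ell_u=E\ell_{u+\sigma\xi}$, with $\xi$ uniform on $[-1,1]$. Define

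$$\mathcal U_\nu=\{u\in\mathbb R^\nu:\ |u_i|\le\delta-\sigma,\ |u_{i+1}-u_i|\le L/n\},$$

$$\mathcal T_\nu f=\int_{\mathcal U_\nu}f(u)\prod_{i=1}^\nu\bar\ell_{u_i}(y_{i-1},y_i)\,du .$$

**Lemma B.3.** *Let $\gamma=a^2/48$. For $n\ge n_0$ and all $\nu\ge1$, the operator $\mathcal T_\nu:L_2(\mathcal U_\nu)\to L_2(\mu_\nu)$ satisfies $\|\mathcal T_\nu\|^2\le n^{-(1+\gamma)\nu}$.*

*Proof.* Suppose first that $\nu\le24/a$. Fix the perturbations $\xi_i$ and the differences $u_{i+1}-u_i$, and apply Lemma B.2 to the integral over $u_1$. The differences range over a set of volume at most $(2L/n)^{\nu-1}$. The Minkowski and Cauchy–Schwarz inequalities give $\|\mathcal T_\nu\|^2\lesssim n^{-\nu-a}$. This suffices, since $\gamma\nu\le a/2$.

Now let $\nu>24/a$. For $0<|y|\le B$ put $h=\sigma|y|\le\Delta$. Averaging $G_i'$ over shifts in $[-h,h]$ gives a function of norm at most

$$C\min(\|G_i'\|_q,\|G_i\|_q/h)\lesssim(Ns_i)^{-1/2}\min(1,s_i/h).$$

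Sum over $i$ and use Lemma B.1(ii) for $p_\Delta-q$. Together with $\|p\|_q\lesssim1$, this yields

$$\int\bar\ell_u(y,y')^2q(y')\,dy'\lesssim\min(1,n^{-a}/|y|).$$

Let $t=n^{-a/2}$, which is at least $\Delta$. By (10) and $p,q\le2M$, the part of this integral over $|y'|\le t$ is at most $Ct$. Splitting according to whether $|y'|\le t$, we get, uniformly in $y,u,u'$,

$$\iint\bar\ell_u(y,y')^2\,\bar\ell_{u'}(y',y'')^2\,q(y')q(y'')\,dy'dy''\lesssim n^{-a/2}.$$

Integrate the factors in pairs, starting from the last. There are at least $\nu/3$ pairs. The Hilbert–Schmidt bound gives

$$\|\mathcal T_\nu\|^2\le(C\lambda^C)^\nu n^{-(\nu-1)-a\nu/6},$$

where $C$ does not depend on $\nu$. Since $\nu>24/a$, this is at most $n^{-(1+a/12)\nu}$ for $n\ge n_0$. $\square$

### B.3. The prior and the end of the proof

Put $m=\lfloor\delta/(25\sigma)\rfloor\asymp n\Delta$. We have $m\ge8$ when $C_1$ is large, and $m=o(n)$. Fill $\{2,\dots,n-1\}$ with as many consecutive blocks of length $m$ as possible. Set $S=0$ at the other design points and at $0$.

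Index a block by $k=1,\dots,m$. Consider all hat functions $\psi(k)=(h-|k-lh|)_+$, with $h\in\{1,2,4,\dots\}$ and $l\in\mathbb Z$, whose support lies in $[0,m+1]$. On the block put

$$S(t_k)=U_k+\sigma\xi_k,\qquad U_k=\sigma\sum_\psi\eta_\psi\psi(k)+40\,\sigma\vartheta\min(k,m+1-k).$$

Here $\xi_k$ and $\eta_\psi$ are uniform on $[-1,1]$, and $\vartheta$ is uniform on $\{0,1\}$. All these variables are independent, within and between blocks. Interpolate linearly between design points.

The hats contribute at most $\sigma(m+1)$, so $|U_k|\le\delta-\sigma$. The increments of $S$ and $U$, including those at block boundaries, are at most $C\sigma\lambda\le L/n$. Thus $S\in\Theta$. Every observation after the initial value lies in $[-B,B]$ and has a density bounded by $2M$.

On a fixed proportion of the block, $|S|\le2\sigma m$ if $\vartheta=0$, while $S\ge8\sigma m$ if $\vartheta=1$. Any estimator therefore yields a test of $\vartheta$ whose failure costs at least $c(\sigma m)^2m/n$ on this block. Suppose that the two laws of the sample, given $\vartheta=0$ and $\vartheta=1$, are within $o(1)$ in total variation, uniformly over blocks. Summing over blocks then gives a Bayes risk of at least $c(\sigma m)^2\ge c\Delta^2/\lambda^2$, as required.

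It remains to compare these laws. The law of the past does not depend on $\vartheta$, and neither does the conditional law of the future. So we need only consider $(y_0,\dots,y_m)$, where $y_0$ now denotes the observation preceding the block.

Let $\mathbb Q$ keep the law of $y_0$ and make $y_1,\dots,y_m$ independent of it and i.i.d. with density $q$. For either value of $\vartheta$, the likelihood ratio with respect to $\mathbb Q$ is

$$E_U\prod_{k=1}^m\big(1+\bar\ell_{U_k}(y_{k-1},y_k)\big)=1+\sum_{A\ne\emptyset}\Xi_A,\qquad\Xi_A=E_U\prod_{k\in A}\bar\ell_{U_k}(y_{k-1},y_k).$$

The sum is over subsets of $\{1,\dots,m\}$. All norms of the $\Xi_A$ below are in $L_2(\mathbb Q)$.

*Almost orthogonality.* Split $A$ into runs, that is, maximal intervals of consecutive integers. If $j$ is the last element of a run, then $\Xi_A$ has mean zero in $y_j$. Hence $\Xi_A$ and $\Xi_{A'}$ are orthogonal unless every run end of $A'$ lies in $A\cup(A-1)$, and conversely.

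A set is determined by its run ends and run lengths. For fixed $A$, the sum of $2^{-|A'|}$ over the sets $A'$ just described is therefore at most $(1+\sum_{\nu\ge1}2^{-\nu})^{2|A|}=4^{|A|}$. Using

$$2\|\Xi_A\|\|\Xi_{A'}\|\le2^{|A|-|A'|}\|\Xi_A\|^2+2^{|A'|-|A|}\|\Xi_{A'}\|^2,$$

we bound the chi-square divergence from $\mathbb Q$ by

$$\chi^2\le\sum_{A\ne\emptyset}8^{|A|}\|\Xi_A\|^2. \tag{15}$$

*Unpredictability.* Let $A=\{k_1<\dots<k_j\}$ and $k_0=0$. Put $\tau_i=\min(k_i-k_{i-1},\,m+1-k_i)$.

For each $i$ there is a hat supported in $[k_{i-1},m+1]$ whose value at $k_i$ is at least $\tau_i/8$. If $\tau_i\ge2$, take for $h$ the largest power of two not exceeding $\tau_i/2$, and take $lh$ nearest to $k_i$. If $\tau_i=1$, take $h=1$ and $l=k_i$.

The values of these hats on $A$ form a nonsingular triangular matrix. Conditioning on all other coefficients shows that $(U_k)_{k\in A}$ has a density $f_A$ with

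$$\|f_A\|_2^2\le\|f_A\|_\infty\le\prod_{i=1}^j\frac4{\sigma\tau_i}.$$

*Summation.* Different runs of $A$ involve disjoint sets of observations. Thus $\Xi_A$ is the image of $f_A$ under the tensor product of the corresponding operators $\mathcal T_\nu$. Under $\mathbb Q$, the observation preceding each run has a density bounded by $2M$. Lemma B.3 gives

$$\|\Xi_A\|^2\le(2Mn^{-1-\gamma})^{|A|}\|f_A\|_2^2 .$$

For fixed $k_{i-1}$ we have $\sum_{k_i}1/\tau_i\le2(1+\ln m)$. Substitution in (15) yields

$$\chi^2\le\sum_{j\ge1}(C\lambda^2n^{-\gamma})^j\longrightarrow0 .$$

Both laws are thus within $o(1)$ of $\mathbb Q$ in total variation, uniformly in $p$ and in the block. This proves Theorem 3.1. $\square$

## Appendix C. Proof of Theorem 3.3

For small $a>0$ put

$$\delta=n^{-\beta/(2\beta+1)},\qquad\eta=n^{-a}\delta,\qquad A^2=n^{2a-1}\eta^{-1/\beta}.$$

Then $A\to0$ and $A/\eta\to\infty$. Since $\beta>1$, we may choose $a$ so that

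$$n^2A^4\eta\le n^{5a}\delta^{1-2/\beta}=o(\delta^{-1/\beta}). \tag{16}$$

With $\psi$ as in Section 4, let $\mathcal P_n$ consist of the densities

$$p_\omega(x)=\varphi_1(x)+A\sum_{0\le j<1/\eta}\omega_j\psi(x/\eta-j),\qquad\omega_j=\pm1 .$$

They belong to $\mathcal P$ for large $n$, and $I(p_\omega)\le CA^2/\eta^2$. The perturbation and its shift by $\eta/2$ have disjoint supports. Hence

$$\Omega(p_\omega,\eta)\ge\tfrac14H^2(p_\omega,p_\omega^{[\eta/2]})\ge cA^2 .$$

*Known density.* Let $p\in\mathcal P_n$, and let the sample size be $n'=\lfloor n^{1-a}\rfloor$, so that $t_k=k/n'$. Use windows of length $m\asymp n'(\eta/\lambda^2)^{1/\beta}$. Then $mA^2\asymp n^a\lambda^{-2/\beta}$.

In each window apply (4), with $X_k=y_k$, to the candidates $p(x-P(t_k)y_{k-1})$. Here $P$ ranges over polynomials of degree at most $D$, expanded about the left end of the window, with coefficients in $\Gamma'$. One of them, $P_0$, is within $C\eta/\lambda^2$ of $S$ on the window.

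Put $u_k=(\hat P-P_0)(t_k)$, where $\hat P$ is the selected polynomial. Use Lemmas A.1 and A.2(ii) with $x=C\lambda$, a union bound over windows and polynomials, and (5). With probability at least $1-n^{-3}$, in every window,

$$cA^2\,\#\{k\ge2:\ |u_k|\ge\eta\}-C\lambda\le\sum_kH^2(p,p^{[u_ky_{k-1}]})\le CmA^2/\lambda^2 .$$

So $|u_k|<\eta$ on at least half of the window. Among these indices choose $D+1$ that are separated by at least $cm$. Lagrange interpolation gives $|\hat P-P_0|\le C\eta$ throughout the window. After truncation to $[-1,1]$, this estimator has risk at most $C\eta^2\le n^{-a}\delta^2$.

*Unknown density.* Let $\omega$ be uniform, and let $\bar P_S$ be the resulting mixture law of $n$ observations. Let $P_S^0$ be their law under Gaussian noise. For fixed $S$, the observations and the noise determine each other. Put $c_j=A^2\int\psi^2(x/\eta-j)/\varphi_1(x)\,dx\le CA^2\eta$. With $\omega'$ an independent copy of $\omega$,

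$$\mathrm{KL}(\bar P_S\|P^0_S)\le\ln E\Big(1+\sum_jc_j\omega_j\omega_j'\Big)^n\le\frac{n^2}2\sum_jc_j^2\le Cn^2A^4\eta .$$

Every $p_\omega$ has mean zero and variance one. Therefore

$$\mathrm{KL}(\bar P_S\|P_0^0)=\mathrm{KL}(\bar P_S\|P_S^0)+\frac12\sum_kS^2(t_k)\bar E_Sy_{k-1}^2\le Cn^2A^4\eta+Cn\sup_tS^2(t). \tag{17}$$

Take disjoint smooth bumps of width $\delta^{1/\beta}$ and height $c_2\delta$, with $c_2$ small. The Varshamov–Gilbert bound [17] provides at least $\exp(c\delta^{-1/\beta})$ sums of these bumps in $\Theta_\beta$, at mutual $L_2$ distances at least $cc_2\delta$.

Since $n\delta^2=\delta^{-1/\beta}$, (16) and (17) bound each divergence by $(Cc_2^2+o(1))\delta^{-1/\beta}$. For small $c_2$, Fano's inequality [17] shows that every estimator has average risk at least $c\delta^2$. $\square$
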